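# Optimal Private Signaling for the Worst Pure Equilibrium of Maximum Coverage Games with Marginal-Contribution Utilities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Public information about random resource values can halve the worst-case equilibrium welfare of a multi-agent maximum coverage problem. We determine what randomized *private* signals can guarantee when agents use marginal-contribution utilities and the prior has finite support. For every instance, we give an exact min–max formula for the supremum, over all signaling policies, of the welfare of the worst pure equilibrium. A single policy, designed without knowledge of the action sets, comes arbitrarily close to this value for all action sets at once.

The formula yields a tight efficiency guarantee of $\kappa/(1+\kappa)$ relative to the uninformed optimum, where $\kappa$ measures how far relative resource values can fluctuate. If each resource is the only valuable one in some state, however rare, then every equilibrium can be brought arbitrarily close to the full-information optimum. On the same class of priors, public signals cannot guarantee more than $1-1/e$ for large numbers of agents, under any utility rule. Finally, for independent uniform $0/1$ values on $R$ resources, a fixed number of agents and fixed accuracy, a policy that does not know the action sets needs $\Theta(R)$ bits per agent to raise the guarantee from $1/2$ to nearly $1$.

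## I. Introduction

A distributed system can settle into a poor configuration even when all of its components pursue the same goal. An operator who cannot assign actions has two remedies: change the objectives of the decision-makers, or change what they know. This paper determines how much the second remedy can accomplish.

We study maximum coverage problems, where the first remedy is well understood. If each agent maximizes its marginal contribution to the welfare, the best equilibrium is optimal and the worst achieves at least half of the optimum [2]. Other utility rules raise the worst-case guarantee to $1-1/e$, and no further as the number of agents grows [3], [4]. This improvement comes at the expense of the best equilibrium [5].

Ferguson, Paccagnan and Marden [1] introduced random resource values and public signals into this model. They showed that a truthful signal can halve the worst-case welfare, and that limiting this loss through utility design endangers the best-case welfare. They left open the design of a welfare-optimal signaling policy.

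We solve this design problem for marginal-contribution utilities and finitely supported priors, when signals may be randomized and private.

- **The optimal value (Theorem 1).** The best achievable welfare of the worst pure equilibrium is a min–max over sets of actions that contain a best response to every belief. One policy approaches this value for all action sets simultaneously.
- **Efficiency (Theorem 2).** The value is at least $\kappa/(1+\kappa)$ times the uninformed optimum, where $\kappa\in[1,\infty]$ is the *spread* of the prior at its mean. The bound is tight for every $\kappa$. For example, independent values that can move $27\%$ above and below their means suffice to exceed $1-1/e$.
- **Communication (Theorem 3, Proposition 1).** Up to an arbitrarily small loss, the efficiency bound extends to mixed equilibria, with messages whose length is linear in the number of resources plus a term depending on the prior. Here the number of agents and the accuracy are fixed. Linear length is necessary in general when the action sets are unknown, and public signals are insufficient even when they are known.

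Information design under adversarial equilibrium selection is studied in [6]. The closest exact solutions that we know concern binary-action supermodular games with a state in which the desired action is dominant [7], [8]. Coverage games have many actions, need not be supermodular, and may have no such state. Other work relates the benefit of signaling to the price of anarchy [9], or bounds the price of anarchy of mediated equilibria under submodular welfare [10]. Here the information itself is designed to remove the inefficient equilibria.

Several ingredients of our proofs have precedents. Equilibrium selection by small private noise goes back to [11], [12]. Comparing the potential of a profile with that of its translate is used for supermodular global games in [13] and for spatially coupled recursions in [14]. Our closed sets are a Bayesian version of prep sets [15], and our upper bound uses constrained potential maximization in the manner of [16]. The embedding of finite belief hierarchies in a common prior is in the spirit of [17]. The binary tree in the proof of Theorem 3 resembles the swap-regret constructions of [18].

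## II. Problem Formulation

### A. Maximum Coverage Problem

There are $n\ge2$ agents and a set of resources $\mathcal R=\{1,\dots,R\}$. Agent $i$ chooses an action $a_i$ from a nonempty set $\mathcal A_i\subseteq2^{\mathcal R}$. We write $G=(\mathcal A_1,\dots,\mathcal A_n)$ and $\mathcal A=\prod_i\mathcal A_i$. For a value vector $v\in\mathbb R_{\ge0}^R$ and a set $S\subseteq\mathcal R$, let $v(S)=\sum_{r\in S}v_r$. The welfare and its optimum are
$$W(a;v)=v\Big(\bigcup_i a_i\Big),\qquad W^\star(v)=\max_{a\in\mathcal A}W(a;v).$$
We extend $W$ to independently randomized actions by taking expectations.

### B. Distributed Decision Making

A utility rule $f$ gives agent $i$ the payoff $\sum_{r\in a_i}v_rf(|a|_r)$, where $|a|_r$ counts the agents that cover $r$. Except in Proposition 1, we use the marginal-contribution rule $f^{\rm mc}(j)=\mathbf 1[j=1]$. Under this rule, a unilateral deviation changes the deviator's payoff and the welfare by the same amount. We therefore treat $W$ as the payoff of every agent.

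### C. Uncertainty and Private Signaling

The vector $v$ is drawn from a prior $\mu_0$ with finite support $\mathcal V\ne\{0\}$ and mean $\bar v$. Let
$$\mu_{\min}=\min_{v\in\mathcal V}\mu_0(v),\qquad W_{\max}=\max_{v\in\mathcal V}W^\star(v).$$
For a partition $\Pi$ of $\mathcal V$ and $\pi\in\Pi$, let $p_\pi=\mu_0(\pi)$ and $u_\pi=\mathbb E[v\mid v\in\pi]$.

A *signaling policy* $\Sigma$ consists of a finite message set $M$ and, for each $v\in\mathcal V$, a distribution on $M^n$. The agents know the policy, and agent $i$ observes only the $i$-th message. The policy is *public* if all agents always receive the same message. The policies of [1] are the deterministic public ones.

A strategy $\alpha_i$ maps messages to actions, or to distributions over actions if it is mixed. A profile $\alpha$ is a (Bayes–Nash) *equilibrium* if no agent can raise the expected welfare $\overline W(\alpha)$ by changing its own strategy. A pure profile maximizing $\overline W$ is an equilibrium, so pure equilibria exist. The operator wishes to maximize
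$$W^-(G,\Sigma)=\min\{\overline W(\alpha):\alpha\text{ is a pure equilibrium}\}.$$

The pessimistic value-of-informing ${\rm VoI}^-$ of [1] is $W^-(G,\Sigma)$ divided by its value under no information. The optimistic version ${\rm VoI}^+$ uses best equilibria instead. We always have ${\rm VoI}^+\ge1$, because the best equilibrium maximizes $\overline W$ and agents can ignore their messages.

## III. Main Results

Section III-A finds the optimal value of $W^-$ in every instance. Section III-B compares this value with the optimal welfare. Section III-C studies the communication required.

### A. The Optimal Signaling Policy

Let $B=\prod_iB_i$ with $\emptyset\ne B_i\subseteq\mathcal A_i$. Call $B$ *closed* if, for every agent $i$ and every distribution $\beta$ on $\mathcal V\times B_{-i}$, some action in $B_i$ maximizes $\mathbb E_{(v,b_{-i})\sim\beta}W(a_i,b_{-i};v)$ over all $a_i\in\mathcal A_i$. The set $\mathcal A$ is closed. Define
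$$\Gamma(G,\mu_0)=\min_{B\text{ closed}}\ \mathbb E_{v\sim\mu_0}\Big[\max_{b\in B}W(b;v)\Big].$$
Whether $B$ is closed can be tested by finitely many linear programs.

**Theorem 1.** *Fix $n$, $R$ and $\mu_0$.*

*(a) For every $G$ and every policy $\Sigma$, we have $W^-(G,\Sigma)\le\Gamma(G,\mu_0)$.*

*(b) For every $\varepsilon>0$ there is one policy $\Sigma_\varepsilon$ such that, for every $G$,*
$$W^-(G,\Sigma_\varepsilon)\ge\Gamma(G,\mu_0)-\varepsilon\,\mathbb E[W^\star(v)].$$

*In particular, $\sup_\Sigma W^-(G,\Sigma)=\Gamma(G,\mu_0)$.*

Closed sets are thus the only obstacle that the operator faces. No signal can force the agents out of a closed set, but all miscoordination within one can be removed, up to an arbitrarily small loss. Moreover, knowing the action sets does not raise the value. The policy $\Sigma_\varepsilon$ does not know which allocations are feasible, so it cannot work by recommending an optimal one.

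The policy instead uses rare messages to induce a large collection of best responses. It then uses noise to ensure that ordinary play is almost as good as the best combination of these responses. The proof needs two lemmas. The first constructs noise under which unilateral shifts of the signals detect any region where the agents perform better than average.

**Lemma 1.** *Let $K\ge1$ be an integer and let $\delta,\omega\in(0,1)$. There are a multiple $L$ of $K$, with $\log L=O(1/\delta+\log(nK/\omega))$, and a random pair $(z,x)\in\mathbb Z_L\times\mathbb Z_L^n$ with the following properties. Divide the cycle $\mathbb Z_L$ into $K$ cells of $L/K$ consecutive points.*

*(i) The point $z$ and each $x_i$ are uniform, and $x_i\in\{z+1,\dots,z+\lfloor\omega L/K\rfloor\}$.*

*(ii) For each cell $J$ there is a function $\phi:\mathbb Z_L\to[0,1]$, vanishing at the last point of $J$, such that every $F:\mathbb Z_L^n\to[0,1]$ satisfies*
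$$L\sum_{i=1}^n\mathbb E\big[\phi(x_i)\big(F(x+e_i)-F(x)\big)\big]\ \ge\ \mathbb E[F(x)\mid z\in J]-\mathbb E[F(x)]-\delta, \tag{1}$$
*where $e_i$ is the $i$-th unit vector.*

*Proof.* We may assume $\omega\le\delta/(8n)$. Set
$$c=\lceil2e^{8/\delta}\rceil,\quad m_0=\big\lceil4n^2cK\lceil1/\omega\rceil/\delta\big\rceil,\quad m_1=cm_0,\quad L=K\lceil1/\omega\rceil m_1,$$
and let
$$H=\sum_{m=m_0}^{m_1-1}\frac1{m+1}\ \ge\ \ln\frac c2\ \ge\ \frac8\delta .$$
Draw $z$ uniformly. Independently, draw $m\in\{m_0,\dots,m_1-1\}$ with probability $1/((m+1)H)$. Given $(z,m)$, draw the $x_i$ independently from the uniform distribution $\nu_{z,m}$ on $\{z+1,\dots,z+m\}$. Property (i) and the bound on $L$ follow.

Fix $J$ and put $\lambda(y)=\mathbf 1[y\in J]/|J|-1/L$. Then $\sum_y\lambda(y)=0$ and $\sum_y|\lambda(y)|\le2$. Define $\phi$ to be zero at the last point of $J$ and to satisfy
$$\phi(y-1)-\phi(y)=\lambda(y).$$
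It rises from $0$ to $1-1/K$ outside $J$ and returns to $0$ inside $J$.

Extend $F$ multilinearly to $n$-tuples of signed measures. Let $w(z,m)=F(\nu_{z,m},\dots,\nu_{z,m})$. For fixed $(z,m)$, write $\nu=\nu_{z,m}$ and
$$D(\xi)=\sum_iF(\nu,\dots,\nu,\xi,\nu,\dots,\nu),$$
with $\xi$ in position $i$. If a distribution $\nu'$ is at total variation distance $\tau$ from $\nu$, then
$$|F(\nu',\dots,\nu')-F(\nu,\dots,\nu)-D(\nu'-\nu)|\le n^2\tau^2. \tag{2}$$
This is Taylor's theorem on the segment from $\nu$ to $\nu'$. The second derivative there has $n(n-1)$ terms, each at most $2\tau^2$ in absolute value.

Let $\chi_y$ be the point mass at $y$. Conditional on $(z,m)$, the sum of expectations in (1) equals $D(\xi)$, where
$$\xi=\frac1m\sum_{y=z+1}^{z+m}\phi(y)(\chi_{y+1}-\chi_y).$$
Summation by parts gives
$$\begin{aligned}
\xi&=\frac{\phi(z)}m(\chi_{z+m+1}-\chi_{z+1})+\frac1m\sum_{y=z+1}^{z+m}\lambda(y)(\chi_y-\chi_{z+m+1})\\
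&=\phi(z)(\nu_{z+1,m}-\nu)-\lambda(z)(m+1)(\nu_{z,m+1}-\nu)+\zeta,
\end{aligned}$$
where
$$\zeta=\frac1m\sum_{y=z+1}^{z+m}(\lambda(y)-\lambda(z))(\chi_y-\chi_{z+m+1}).$$
We have $|D(\zeta)|\le n/|J|$. Also, $\zeta=0$ unless $\{z,\dots,z+m\}$ crosses an end of $J$, which happens for at most $2m_1$ values of $z$. Applying (2) with $\tau=1/m$ and $\tau=1/(m+1)$,
$$\begin{aligned}
D(\xi)\ge{}&\phi(z)[w(z+1,m)-w(z,m)]-\lambda(z)(m+1)[w(z,m+1)-w(z,m)]\\
&-\frac{n^2}{m^2}-\frac{n^2|\lambda(z)|}{m+1}-|D(\zeta)|.
\end{aligned}$$

Sum over $z$ and average over $m$. The left side becomes the left side of (1). The first term on the right becomes
$$\sum_z\lambda(z)\,\mathbb E_mw(z,m)=\mathbb E[F\mid z\in J]-\mathbb E[F].$$
The second term telescopes in $m$ and has absolute value at most $2/H$. The remaining three terms have absolute values at most $Ln^2/m_0^2$, $2n^2/m_0$ and $2nm_1/|J|$. Each of these four bounds is at most $\delta/4$. ∎

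The second lemma turns this noise into a policy. A *library* is a finite set $Q$ of names, each with a depth $h(q)\in\{0,\dots,\bar h\}$. For each agent $i$ and each name $q$ of positive depth, it specifies a *nominal belief* $\beta_{i,q}$. This is a distribution over pairs $(v,q_{-i})\in\mathcal V\times Q^{n-1}$ in which all names have depth less than $h(q)$. The nominal beliefs need not be consistent with any common prior.

For $\mathbf q\in Q^n$, write $\alpha(\mathbf q)=(\alpha_1(q_1),\dots,\alpha_n(q_n))$.

**Lemma 2.** *Given a library, a partition $\Pi$ and $\delta,\eta\in(0,1)$, there is a policy with $Q\subseteq M$ and*
$$\log|M|=O\big(1/\delta+\log(1/\mu_{\min})+(n+\bar h)\log(n|Q|/\eta)\big)$$
*such that the following hold for every $G$ and every pure or mixed equilibrium $\alpha$.*

*(a) If $h(q)>0$, then $\alpha_i(q)$ is within $\eta W_{\max}$ of optimal when $(v,q_{-i})\sim\beta_{i,q}$ and the other agents play $\alpha_{-i}(q_{-i})$.*

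*(b) The expected welfare satisfies*
$$\overline W(\alpha)\ge\sum_{\pi\in\Pi}p_\pi\Big(\max_{\mathbf q\in Q^n}W(\alpha(\mathbf q);u_\pi)-7\delta W^\star(u_\pi)\Big).$$

*Proof.* Set
$$K=|Q|^n,\qquad\theta=\frac\eta{2n|Q|},\qquad K'=\Big\lceil\max\Big\{\frac{nK}\delta,\ \frac2{\eta\delta\mu_{\min}\theta^{\bar h}}\Big\}\Big\rceil.$$
Apply Lemma 1 twice, with accuracy $\delta$ both times.

First, use $K'$ cells and $\omega'=\delta$ to obtain a pair $(z',y)$ on $\mathbb Z_{L'}$. Fix one cell $J'$, and let $\phi'$ be its function.

Second, use $K$ cells and $\omega=\delta/(2nL')$ to obtain a pair $(z,x)$ on $\mathbb Z_L$. Label these $K$ cells by the elements of $Q^n$. The two pairs are independent of each other and of $v$.

The policy selects one of two modes, independently of all these variables.

- *Library mode, with probability $\delta$.* Select each pair $(i,q)$ with $h(q)>0$ with probability $\theta^{h(q)}$. These probabilities sum to at most one. Given the pair and the realized $v$, select $q_{-i}$ with probability $\mu_{\min}\beta_{i,q}(v,q_{-i})/\mu_0(v)$. Send $q$ to agent $i$ and $q_{-i}$ to the others. If either step selects nothing, send a null message to everyone.
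- *Ordinary mode, with probability $1-\delta$.* Let $\pi$ contain $v$. If $y_i\notin J'$, send $(\pi,x_i,y_i)$ to agent $i$. If $y_i\in J'$, send only the name $q_i$, where $\mathbf q$ labels the cell containing $x_i$.

Then $|M|\le1+|Q|+|\Pi|LL'$ and $|\Pi|\le1/\mu_{\min}$, which gives the size bound.

*Proof of (a).* The event that $(i,q)$ is selected and names are sent has probability $\delta\mu_{\min}\theta^{h(q)}$. Conditional on it, $(v,q_{-i})$ has law $\beta_{i,q}$. Agent $i$ can also receive $q$ when another agent is selected with a deeper name, or in ordinary mode. These other events have total probability at most
$$\delta\mu_{\min}n|Q|\theta^{h(q)+1}+1/K'\le\eta\,\delta\mu_{\min}\theta^{h(q)}.$$
A deviation loses at most $W_{\max}$ on them. A nominal gain exceeding $\eta W_{\max}$ would therefore be a true gain, contradicting equilibrium.

*Proof of (b).* Fix $\pi$ with $W^\star(u_\pi)>0$, fix $\mathbf q\in Q^n$, and let $J$ be the cell labeled $\mathbf q$, with function $\phi$. Let $F(x,y)\in[0,1]$ be the expected welfare of $\alpha$ conditional on ordinary mode, $v\in\pi$ and $(x,y)$, divided by $W^\star(u_\pi)$. We consider two deviations. Both change behavior only at messages tagged with $\pi$, so their effect on $\overline W$ is a positive multiple of their effect on $\mathbb E[F]$.

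In the first deviation, agent $i$ treats $(\pi,x_i,y_i)$ as $(\pi,x_i+1,y_i)$ with probability $\phi(x_i)$. Equilibrium gives
$$\mathbb E\big[\mathbf 1[y_i\notin J']\,\phi(x_i)(F(x+e_i,y)-F(x,y))\big]\le0.$$
When $y_i\in J'$, increasing $x_i$ changes the message only if $x_i$ is the last point of a cell. Removing the indicator therefore adds at most $K/(K'L)$. Sum over $i$ and apply (1) to $x\mapsto\mathbb E_yF(x,y)$ to obtain
$$\mathbb E[F\mid z\in J]\le\mathbb E[F]+\delta+nK/K'\le\mathbb E[F]+2\delta. \tag{3}$$

The second deviation applies at messages $(\pi,x_i,y_i)$ with $x_i\in J$. With probability $\phi'(y_i)$, agent $i$ acts on the message that $(x_i,y_i+1)$ would have produced. Equilibrium gives
$$\mathbb E\big[\mathbf 1[x_i\in J]\,\phi'(y_i)(F(x,y+e_i)-F(x,y))\big]\le0.$$
No restriction to $y_i\notin J'$ is needed here. If $y_i\in J'$, then either $\phi'(y_i)=0$ or the message is unchanged.

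By Lemma 1(i), replacing $\mathbf 1[x_i\in J]$ with $\mathbf 1[z\in J]$ adds at most $2\omega/K$. Since $\mathbb P(z\in J)=1/K$,
$$L'\sum_i\mathbb E\big[\phi'(y_i)(F(x,y+e_i)-F(x,y))\mid z\in J\big]\le2n\omega L'=\delta.$$
Applying (1) to $y\mapsto\mathbb E_x[F(x,y)\mid z\in J]$ gives
$$\mathbb E[F\mid z\in J,z'\in J']\le\mathbb E[F\mid z\in J]+2\delta. \tag{4}$$

Given $z\in J$ and $z'\in J'$, all $x_i$ lie in $J$ and all $y_i$ lie in $J'$ with probability at least $1-\omega-\omega'\ge1-2\delta$. The message profile is then $\mathbf q$. Together with (3) and (4), this yields
$$\mathbb E[F]\ge\frac{W(\alpha(\mathbf q);u_\pi)}{W^\star(u_\pi)}-6\delta.$$
Welfare is nonnegative and ordinary mode has probability $1-\delta$, so (b) follows. ∎

*Proof of Theorem 1.*

*Upper bound.* Let $B$ be closed. Choose $\alpha$ to maximize $\overline W$ among pure profiles in which each agent $i$ uses only actions in $B_i$. At each message of positive probability, agent $i$ has a posterior on $\mathcal V\times B_{-i}$, and its action is optimal within $B_i$. Since $B$ is closed, the action is also optimal within $\mathcal A_i$. Hence $\alpha$ is an equilibrium, and $\overline W(\alpha)\le\mathbb E[\max_{b\in B}W(b;v)]$.

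*Lower bound.* Games with $W_{\max}=0$ are trivial. For fixed $n$ and $R$ there are finitely many pairs $(G,B)$. Hence there is $\gamma\in(0,1)$ with the following property. Whenever $B$ is not closed, some agent $i$ has a belief on $\mathcal V\times B_{-i}$ under which every action of $B_i$ is suboptimal by at least $\gamma W_{\max}$.

Set $\eta=\gamma/4$ and $\bar h=n2^R$. Let $Q_0$ contain one name of depth zero. Given $Q_k$, choose a finite $\eta$-net, in total variation, of the distributions on $\mathcal V\times Q_k^{n-1}$. Form $Q_{k+1}$ by adding one name of depth $k+1$ for each element of the net, with that element as every agent's nominal belief. Apply Lemma 2 to $Q=Q_{\bar h}$, the partition into singletons, and $\delta=\min\{\varepsilon,1\}/7$. The resulting policy does not depend on $G$.

Let $\alpha$ be a pure equilibrium and put $B_i^k=\{\alpha_i(q):q\in Q_k\}$. These sets increase with $k$, and their total size lies between $n$ and $n2^R$. Thus $B^{k+1}=B^k$ for some $k<\bar h$.

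We claim that $B^k$ is closed. Take any agent $i$ and any belief $\beta$ on $\mathcal V\times B^k_{-i}$. Lift $\beta$ to $\mathcal V\times Q_k^{n-1}$ by choosing a name for each action. Some $q\in Q_{k+1}$ has a nominal belief within $\eta$ of this lift. By Lemma 2(a), the action $\alpha_i(q)\in B_i^{k+1}=B_i^k$ is within $3\eta W_{\max}<\gamma W_{\max}$ of optimal under $\beta$. This proves the claim.

Every profile in $B^k$ has the form $\alpha(\mathbf q)$. Lemma 2(b) now gives
$$\overline W(\alpha)\ge\mathbb E\Big[\max_{b\in B^k}W(b;v)\Big]-\varepsilon\,\mathbb E[W^\star(v)]\ge\Gamma(G,\mu_0)-\varepsilon\,\mathbb E[W^\star(v)].\qquad∎$$

*Remark.* With the partition into singletons, this proof uses no property of coverage. The identity $\sup_\Sigma W^-=\Gamma$ therefore holds in every game with finitely many states and actions in which all agents share a nonnegative payoff. One takes $\bar h$ to be the total number of actions.

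### B. Uncertainty & Efficiency

We next show that uncertainty makes it harder for an inefficient set to be closed. For a vector $u$, a set $S\subseteq\mathcal R$ and $\kappa\ge1$, let $u^{S,\kappa}$ be $u$ with its coordinates in $S$ multiplied by $\kappa$. Let ${\rm cone}(\mathcal V)$ be the set of nonnegative combinations of states. For $u\in{\rm cone}(\mathcal V)$, define the *spread* $\kappa(u)$ and the ratio $\rho(u)$ by
$$\kappa(u)=\sup\{\kappa\ge1:u^{S,\kappa}\in{\rm cone}(\mathcal V)\text{ for all }S\},\qquad\rho(u)=\frac{\kappa(u)}{1+\kappa(u)},$$
with $\rho(u)=1$ if $\kappa(u)=\infty$. The cone is closed and convex, so the defining condition holds for every finite $\kappa\in[1,\kappa(u)]$.

**Theorem 2.** *For every $G$, $\mu_0$ and partition $\Pi$,*
$$\Gamma(G,\mu_0)\ge\sum_{\pi\in\Pi}p_\pi\,\rho(u_\pi)\,W^\star(u_\pi). \tag{5}$$
*In particular, $\Gamma(G,\mu_0)\ge\rho(\bar v)W^\star(\bar v)$. For every $\kappa\in[1,\infty)$, this last bound holds with equality in a two-agent instance with independent values and $\kappa(\bar v)=\kappa$.*

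Without uncertainty, and with at least two valuable resources, the spread is one and (5) is the classical bound of $1/2$. Two other cases show what uncertainty adds.

**Corollary 1.**

*(a) Let $s\in[0,1)$. Suppose that the values are independent, and that each of the events $v_r\le(1-s)\bar v_r$ and $v_r\ge(1+s)\bar v_r$ has positive probability for every $r$. Then $\Gamma(G,\mu_0)\ge\frac{1+s}2W^\star(\bar v)$, and the constant is tight.*

*(b) Suppose that each resource is the only one of positive value in some state. Then $\Gamma(G,\mu_0)=\mathbb E[W^\star(v)]$.*

The constant in (a) exceeds $1-1/e$ once $s>1-2/e\approx0.264$. In case (b), the policy $\Sigma_\varepsilon$ has ${\rm VoI}^-\ge1-\varepsilon$ and ${\rm VoI}^+\ge1$ for all action sets. For these priors, private signals remove the optimistic/pessimistic trade-off found in [1].

*Proof of Theorem 2 and Corollary 1.*

*Lower bound.* Fix $u\in{\rm cone}(\mathcal V)\setminus\{0\}$, a finite $\kappa\in[1,\kappa(u)]$, and an allocation $T\in\mathcal A$ that is optimal for $u$. For $b\in\mathcal A$, define
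$$g_i(b)=W(T_i,b_{-i};u^{T_i,\kappa})-W(b;u^{T_i,\kappa}).$$
By switching to $T_i$, agent $i$ gains the uncovered resources of $T_i$, each valued at $\kappa u_r$. It loses the resources outside $T_i$ that it alone covers, each valued at $u_r$. Over all agents, the gained sets have total $u$-value at least $W^\star(u)-W(b;u)$. The lost sets are disjoint subsets of $\bigcup_jb_j$. Therefore
$$\sum_ig_i(b)\ge\kappa W^\star(u)-(1+\kappa)W(b;u). \tag{6}$$

Let $B$ be closed. Consider an auxiliary game in which agent $i$ chooses from $B_i$ and receives $W(b;u^{T_i,\kappa})$. Draw $b$ from a mixed Nash equilibrium of this game.

The vector $u^{T_i,\kappa}$ is a positive multiple of the mean of a distribution on $\mathcal V$. Since $B$ is closed, $B_i$ contains an action that is optimal in all of $\mathcal A_i$ for these values against the others' mixed actions. Hence $\mathbb E[g_i(b)]\le0$ for every $i$. By (6),
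$$\max_{b\in B}W(b;u)\ge\frac\kappa{1+\kappa}W^\star(u).$$
Let $\kappa$ tend to $\kappa(u)$. Inequality (5) follows because
$$\mathbb E\Big[\max_{b\in B}W(b;v)\Big]\ge\sum_\pi p_\pi\max_{b\in B}W(b;u_\pi).$$

*The two special cases.* In case (a), the convex hull of $\mathcal V$ contains the box $\prod_r[(1-s)\bar v_r,(1+s)\bar v_r]$. Thus $\kappa(\bar v)\ge(1+s)/(1-s)$ and $\rho(\bar v)\ge(1+s)/2$. In case (b), the cone is the whole nonnegative orthant. Every spread is infinite, and we apply (5) to the partition into singletons.

*Tightness.* Let $s=(\kappa-1)/(\kappa+1)$. Take $v_1=(1+s)(1\pm s)$ and $v_2=(1-s)(1\pm s)$ with independent uniform signs. Then $v_1\ge v_2$ in every state and $\bar v_1=\kappa\bar v_2$. It follows that $\kappa(\bar v)\le\kappa$, and the box gives equality.

Let $\mathcal A_1=\{\{1\},\{2\}\}$ and $\mathcal A_2=\{\emptyset,\{1\}\}$. The single profile $(\{1\},\emptyset)$ forms a closed set with expected welfare $1+s$. Since $W^\star(\bar v)=2$, the ratio is $(1+s)/2=\kappa/(1+\kappa)$. ∎

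### C. Communication Requirements

The policy of Theorem 1 has an enormous message set. The efficiency bound (5) needs far fewer messages, and can be secured against mixed equilibria as well. Let $\Lambda$ be the ratio of the largest to the smallest positive resource value occurring in $\mathcal V$.

**Theorem 3.**

*(a) For every $n$ and $\varepsilon\in(0,1)$ there is a constant $C$ with the following property. For every $R$, $\mu_0$ and partition $\Pi$, there is a policy with*
$$\log|M|\le C\big(R+\log(\Lambda/\mu_{\min})\big)$$
*such that, for every $G$, every pure or mixed equilibrium satisfies*
$$\overline W(\alpha)\ge\sum_{\pi\in\Pi}p_\pi\big(\rho(u_\pi)-\varepsilon\big)W^\star(u_\pi).$$

*(b) Let the values be independent and uniform on $\{0,1\}$, and let $t\in(0,1/2)$. For every policy $\Sigma$ with $|M|+1<e^{2t^3R}$, there is a game $G$ with $W^\star(\bar v)=R/2$ and*
$$W^-(G,\Sigma)\le\Big(\frac12+4t+\frac2R\Big)W^\star(\bar v).$$

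For the prior in (b), we have $\Lambda=1$, $\mu_{\min}=2^{-R}$ and $\rho\equiv1$. So for fixed $n$ and $\varepsilon$, messages of $O(R)$ bits guarantee $1-\varepsilon$ of the full-information optimum for all action sets. Messages of $o(R)$ bits cannot guarantee more than $1/2+o(1)$. Our constant $C$ is exponential in a polynomial of $n/\varepsilon$.

*Proof of Theorem 3(a).* We construct a small library that supplies an approximate substitute for the auxiliary equilibrium used in Theorem 2. Set
$$\delta=\varepsilon/10,\qquad d=\lceil9n^4/\delta^2\rceil,\qquad\eta=\frac{\delta^2\mu_{\min}}{nR\Lambda},\qquad\kappa_\pi=\min\{\kappa(u_\pi),1/\delta\}.$$

For each $\pi$ with $u_\pi\ne0$ and each $S\subseteq\mathcal R$, write
$$u_\pi^{S,\kappa_\pi}=c_{\pi,S}\,\mathbb E_{v\sim\mu_{\pi,S}}[v],$$
where $c_{\pi,S}>0$ and $\mu_{\pi,S}$ is a distribution on $\mathcal V\setminus\{0\}$. Comparing $\ell^1$ norms gives $c_{\pi,S}\le\kappa_\pi R\Lambda\le R\Lambda/\delta$.

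*The library.* The names are the triples $(\pi,T,\ell)$ with $u_\pi\ne0$, $T\in(2^{\mathcal R})^n$ and $\ell\in\{0,1\}^d$. The depth is $\ell$ read as a binary integer, most significant digit first. For $\ell\ne0$, the nominal belief of agent $i$ is generated as follows.

1. Choose a position $k$ uniformly among those with $\ell_k=1$.
2. Give each other agent, independently, the name $(\pi,T,\ell')$, where $\ell'$ is uniform among strings beginning with $\ell_1\cdots\ell_{k-1}0$.
3. Independently draw $v$ from $\mu_{\pi,T_i}$.

Each such $\ell'$ is smaller than $\ell$, so this is a library. It has $\bar h<2^d$ and $|Q|\le2^{nR+d}/\mu_{\min}$. Lemma 2 gives a policy of the stated size.

*Equilibrium inequalities.* Fix $G$, an equilibrium $\alpha$, and $\pi$ with $u=u_\pi\ne0$. Let $T$ be optimal for $u$, and abbreviate $\kappa=\kappa_\pi$ and $W^\star=W^\star(u)$.

For a binary string $\sigma$ of length at most $d$, consider the mixed action $\alpha_i(\pi,T,\ell)$ with $\ell$ a uniform extension of $\sigma$. Let $\xi_i^\sigma\in[0,1]^R$ list the probabilities with which it covers each resource. For independent mixed actions with coverage vectors $\xi_1,\dots,\xi_n$, the expectation of $g_i$ is
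$$g_i(\xi)=\sum_ru_r^{T_i,\kappa}\big(\mathbf 1[r\in T_i]-\xi_{i,r}\big)\prod_{j\ne i}(1-\xi_{j,r}). \tag{7}$$

Put $\eta'=\eta W_{\max}R\Lambda/\delta=\delta\mu_{\min}W_{\max}/n$. Lemma 2(a), applied to the deviation $T_i$, gives for every $\ell$
$$\sum_{k:\ell_k=1}g_i\big(\xi_i^\ell,\ \xi_{-i}^{\ell_1\cdots\ell_{k-1}0}\big)\le d\eta'.$$
Let $\sigma$ be a uniform string whose length is uniform on $\{0,\dots,d-1\}$. Average the last inequality over $\ell$. Since $g_i$ is affine in $\xi_i$ and each digit equals one with probability $1/2$,
$$\mathbb E_\sigma\,g_i(\xi_i^{\sigma1},\xi_{-i}^{\sigma0})\le2\eta'. \tag{8}$$

*Sibling strings behave similarly.* Let $\|\xi\|^2=\sum_ru_r\xi_r^2$. Every single action has $u$-value at most $W^\star$. Hence
$$\|\xi_j^\sigma\|^2\le W^\star,\qquad\|\mathbf 1_{T_i}-\xi_i^\sigma\|^2\le2W^\star$$
for all strings $\sigma$.

Along the prefixes of a uniform $\ell$, the vectors $\xi_j^\sigma$ form a martingale with increments $\pm(\xi_j^{\sigma1}-\xi_j^{\sigma0})/2$. Orthogonality of its $d$ increments gives
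$$\mathbb E_\sigma\|\xi_j^{\sigma1}-\xi_j^{\sigma0}\|^2\le4W^\star/d.$$
By (7) and the Cauchy–Schwarz inequality,
$$\mathbb E_\sigma\big|g_i(\xi^{\sigma1})-g_i(\xi_i^{\sigma1},\xi_{-i}^{\sigma0})\big|\le\kappa\sqrt{2W^\star}\sum_{j\ne i}\mathbb E_\sigma\|\xi_j^{\sigma1}-\xi_j^{\sigma0}\|\le\frac{3\kappa nW^\star}{\sqrt d}. \tag{9}$$

*Combining the bounds.* Draw $\sigma$, and give each agent the name $(\pi,T,\ell)$ for an independent uniform extension $\ell$ of $\sigma1$. Call the resulting random name profile $\mathbf q$. Taking expectations in (6) and using (8) and (9),
$$\kappa W^\star-(1+\kappa)\,\mathbb E\,W(\alpha(\mathbf q);u)\le2n\eta'+3\kappa n^2W^\star/\sqrt d.$$
Since $\kappa/(1+\kappa)\ge\rho(u)-\delta$ and $3n^2/\sqrt d\le\delta$, it follows that
$$\max_{\mathbf q\in Q^n}W(\alpha(\mathbf q);u)\ge(\rho(u)-2\delta)W^\star-\delta\mu_{\min}W_{\max}.$$

Finally, $\mu_0(v)v\le p_\pi u_\pi$ coordinatewise whenever $v\in\pi$. Thus $\mu_{\min}W_{\max}\le\sum_\pi p_\pi W^\star(u_\pi)$. Lemma 2(b) completes the proof, with total loss $10\delta=\varepsilon$. ∎

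*Proof of Theorem 3(b).* Form a set $X$ by including each resource independently with probability $1/2+t$. Agent 1 may choose $\mathcal R\setminus X$, or $X\cup S$ for any $S$ of size $\lceil tR\rceil$. Agent 2 may choose $\emptyset$ or $X$. All other agents have only the action $\emptyset$. All resources can be covered at once, so $W^\star(\bar v)=R/2$.

Fix a message that agent 1 receives with positive probability, and let $w$ be its posterior mean of $v$. This vector does not depend on $X$. Let $S$ consist of its $\lceil tR\rceil$ largest coordinates, and let $\tau$ be the smallest value among them. Then
$$w(X\cup S)-w(\mathcal R\setminus X)\ge\sum_{r\in X}\min\{w_r,\tau\}-\sum_{r\notin X}\min\{w_r,\tau\}. \tag{10}$$

If $\tau=0$, the right side is zero. Otherwise, put $w'_r=\min\{w_r,\tau\}/\tau\in[0,1]$, so that $\sum_rw'_r\ge tR$. After division by $\tau$, the right side of (10) is a sum of independent terms $\pm w'_r$ with total mean $2t\sum_rw'_r$. By Hoeffding's inequality, it is negative with probability at most
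$$\exp\Big(-2t^2\sum_rw'_r\Big)\le e^{-2t^3R}.$$
Similarly, $|X|>(1/2+2t)R$ has probability at most $e^{-2t^2R}$. A union bound gives a set $X$ for which none of these at most $|M|+1$ events occurs.

For this $X$, let agent 1 choose its best action of the form $X\cup S$ at every message, and let everyone else choose $\emptyset$. Agent 1 cannot improve, by (10). Agent 2 cannot improve because $X$ is always covered. This equilibrium has expected welfare at most
$$\frac{|X|}2+tR+1\le\Big(\frac12+4t+\frac2R\Big)\frac R2.\qquad∎$$

We finish by showing that public messages do not suffice, even if they are arbitrarily long, tailored to the instance, and combined with utility design.

**Proposition 1.** *Let $f$ be a utility rule with $f(1)>0$. Suppose that some deterministic instance has a pure Nash equilibrium under $f$ whose welfare is $\rho_0$ times the positive optimum. Then for every $\varepsilon>0$ there is an instance whose prior satisfies both hypotheses of Corollary 1, for every $s<1$, and in which every public policy has a pure Bayes–Nash equilibrium under $f$ with welfare at most $(\rho_0+\varepsilon)W^\star(\bar v)$.*

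For $f^{\rm mc}$ we can take $\rho_0=1/2$. No utility rule has a price of anarchy above $1-1/e$ as $n\to\infty$ [3], [4]. Public signals thus inherit both barriers on a class of priors where private signals guarantee $1-\varepsilon$.

*Proof.* Let $b$ be the given equilibrium. Delete all resources of value zero, and add to each action $b_i$ its own new resource of small positive value. Call the resulting value vector $v^\circ$, and let $R$ be the new number of resources. Now $b$ is a strict equilibrium. If the new values are small enough, then $W(b;v^\circ)\le(\rho_0+\varepsilon/2)W^\star(v^\circ)$.

Independently for each $r$, let $v_r=v_r^\circ$ with probability $1-\gamma$, and let $v_r$ equal $0$ or $2v_r^\circ$ with probability $\gamma/2$ each. Then $\bar v=v^\circ$, and both hypotheses of Corollary 1 hold.

By strictness, there is $c>0$, independent of $\gamma$, such that $b$ remains an equilibrium whenever the posterior probability of $v\ne v^\circ$ is at most $c$. By Markov's inequality, the public messages violating this condition have total probability at most $\gamma R/c$. At those messages, play any pure Nash equilibrium for the posterior mean $w$. One exists because $\sum_rw_r\sum_{j=1}^{|a|_r}f(j)$ is a potential. At all other messages, play $b$.

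The expected welfare is at most $W(b;v^\circ)+2(\gamma R/c)W^\star(v^\circ)$. Taking $\gamma$ small proves the claim. ∎

## IV. Conclusion and Future Work

For marginal-contribution utilities and finitely supported priors, we determined how far private signaling can raise the worst pure equilibrium of a maximum coverage problem. The optimum can be approached without knowing the action sets. Its efficiency guarantee rises from $1/2$ to $1$ along the tight curve $\kappa/(1+\kappa)$ as the spread of the prior grows.

These results concern exact equilibria and give no bound on the time that learning dynamics need to reach them. It remains open whether the message length in Theorem 3 can be made polynomial in $n$ and $1/\varepsilon$. It is also open what guarantee is optimal at finite spread when the utility rule and the private signals are designed together.
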